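\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathrm{Pr}}
\newcommand\Wcal{\mathcal{W}}
\newcommand\Lcal{\mathcal{L}}
\newcommand\gbar{\bar{\gamma}}

\title{Long-Time Influence Prediction with Recovery\\ Is \#P-Hard, Even Approximately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far ahead influence, the expected number of active nodes, can be predicted when nodes recover. The model is the standard SIS (contact) process on a connected, undirected, unweighted graph with $K$ nodes. The recovery rate is $1$, and the activation rate is any fixed positive rational $\lambda$ below the critical value $\lambda_c$ of the integer line, for example $\lambda=1$. For every fixed $\epsilon\in(0,1/2)$, we prove that it is \#P-hard under polynomial-time Turing reductions to distinguish two cases. In the first, activity has died out with overwhelming probability by time $\exp(K^\epsilon)$, whatever the source set. In the second, a single source has influence at least $K^{1-\epsilon}$ from that time until $\exp(K^{1-\epsilon})$. It is therefore \#P-hard to approximate the mean extinction time within a factor $\exp(K^{1-\epsilon})$. Unless the polynomial hierarchy collapses, no efficiently constructed constant-rate Fokker--Planck equation predicts influence at these times on all networks. For $\lambda>\lambda_c$, a known bound makes the distinguishing problem trivial. The proof uses a three-node attachment that squares the lifetime of a metastable network, up to a factor set by its own rates. Repeating it turns remote digits of that lifetime into the difference between extinction and persistence.
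\end{abstract}

\section{Introduction}

A basic task in the study of epidemics and information spread is to predict how many nodes of a given network will be active at a future time. If nodes never recover, a propagation on $K$ nodes has at most $K$ events and is cheap to simulate. With recovery, activity may last for a time exponential in $K$, and the cost of simulation grows with the horizon. Reduced models are then especially attractive, since they can be solved without following every event.

Chow, Ye, Zha and Zhou \cite{CYZZ} proposed such a model. They group the activation states by size and obtain a Fokker--Planck equation $\rho'=\rho(Q+R)$ on $K+1$ states, with upward rates $q_k$ and downward rates $r_k$. Once these rates are approximated by constants, a matrix exponential gives the prediction at any desired time. Their equation and algorithm allow recovery, but their rate approximations, error analysis and experiments treat the case without it. We ask whether the remaining case can be handled on all networks, by this or any other efficient method. Under a standard complexity assumption the answer at long times is no, even for very coarse predictions.

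\subsection{Problem description}

Let $G=(V,E)$ be a finite, connected, simple undirected graph with $K=|V|$. In the susceptible-infected-susceptible (SIS) model, or contact process, each active node recovers at rate $1$ and activates each inactive neighbor at rate $\lambda$. There is no self-activation. Write $\xi_t^S$ for the active set at time $t$ when the source set is $S$. The influence and the mean extinction time are
\[
\mu(t;S)=\ex|\xi_t^S|,\qquad T(G)=\ex\tau,\quad\text{where } \tau=\inf\{t:\xi_t^V=\emptyset\}.
\]
Let $\lambda_c$ be the critical value of the process on $\mathbb Z$. It satisfies $1<\lambda_c\le2$ \cite{Liggett85}. Throughout, we fix a rational $\lambda\in(0,\lambda_c)$ and a number $\epsilon\in(0,1/2)$. An instance is a graph $G$ with a node $v$. We call it
\begin{itemize}
\item \emph{short-lived} if $T(G)\le \exp(K^\epsilon)$, and $\mu(t;S)\le2^{-K}$ for all $S$ and all $t\ge\exp(K^\epsilon)$;
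\item \emph{long-lived} if $T(G)\ge\exp(K^{1-\epsilon})$, and $\mu(t;\{v\})\ge K^{1-\epsilon}$ whenever $\exp(K^\epsilon)\le t\le\exp(K^{1-\epsilon})$.
\end{itemize}
Our main result, Theorem \ref{thm:main}, is that distinguishing these two kinds of instance is \#P-hard. That is, every function in \#P can be computed in deterministic polynomial time with an oracle that classifies both kinds correctly and answers arbitrarily on other instances.

The parameters leave little room for improvement. For $\lambda>\lambda_c$, Schapira and Valesin \cite{SV} proved that $T(G)\ge\exp(cK/\log^2K)$ for every connected graph with $K\geq2$, so no large instance is short-lived. If $\exp(K^\epsilon)$ were replaced by a polynomial, simulation would solve the problem in polynomial time. Finally, comparison with the complete graph gives $T(G)\le\exp(O(K\log K))$ for every $G$.

\subsection{Related Work}

Much of the theory of SIS propagation seeks to read persistence from the structure of the network. Ganesh, Massouli\'e and Towsley \cite{GMT} gave a spectral condition for fast extinction and an isoperimetric condition for slow extinction. Mean-field equations for arbitrary graphs were developed in \cite{NIMFA}, and general lower bounds on the extinction time were proved in \cite{MMVY,SV}. Our result limits how complete such criteria can be.

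The closest hardness results concern models in which each node is activated at most once. Exact influence and infection probabilities are hard to compute in these models \cite{CWW,LZ,SD}, as are several short-term forecasts \cite{Rosenkrantz}. The hardness concerns exact values, or relative errors in quantities that may be exponentially small. The influence itself is efficiently estimated by simulation, and even two-terminal reliability now has a fully polynomial randomized approximation scheme \cite{FFG}. Hardness of long-run questions is also known for spatial evolutionary dynamics with richer update rules \cite{ICN}. We know of no earlier hardness result for approximating the influence or the extinction time of the contact process.

Several of our tools have precedents. Treating a long-lived cluster as one node underlies strong-disorder renormalization \cite{HIV}, which predicts the form of Lemma \ref{lem:amp}, and appears in rigorous work such as \cite{CD,MS}. The argument that a surviving process couples with the fully active one follows \cite{MMVY,SV}. Interpolation in counting reductions goes back to Valiant \cite{Valiant79}, who also amplified small differences by iterating a monotone construction \cite{Valiant84}. Goldberg and Jerrum \cite{GJ} recovered exact values from a coarse oracle by bisection, using cancellation in the Tutte polynomial. Here there is no cancellation to exploit. Instead, the propagation uses one copy of a subnetwork many times, so exponential amplification needs only polynomially many nodes.

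\section{Proposed Method}

We first work with weighted networks. We place a \#P-hard number in the lifetime of a network and show how to amplify its digits. We then realize the weighted networks by unweighted graphs, and convert a comparison of lifetimes into an influence prediction problem.

A \emph{weighted network} $\Wcal$ has symmetric activation rates $\alpha_{ij}$, recovery rates $\gamma_i>0$ and a root $o$. Besides its mean extinction time $T$, we use the mean occupation time of the root,
\[
g=\int_0^\infty f(t)\,dt,\qquad f(t)=\pr(o\in\xi_t^{\{o\}}).
\]
Since $f(t)\le\pr(\tau>t)$, we have $g\le T$.

We use the graphical construction \cite{Liggett99}. Nodes carry Poisson recovery marks, and oriented edges carry Poisson arrows. An \emph{infection path} moves forward in time, may follow arrows, and avoids recovery marks. The active set consists of the endpoints of infection paths from the source set. The process is monotone in the source set and in the graph. It is also self-dual: the construction read backward in time has the same law. Monotonicity gives
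\begin{equation}\label{eq:basic}
\pr(\tau>t+u)\le\pr(\tau>t)\pr(\tau>u),\qquad \ex\tau^2\le2T^2,\qquad \pr(\tau\le t)\le t/T.
\end{equation}
The second inequality follows by integrating the first, and the third from $T\le t\sum_{j\ge0}\pr(\tau>t)^j$. Three auxiliary estimates for segments and cliques are proved in the Appendix.

\subsection{A hard quantity in the extinction time}

Let $h=(h_{ij})$ be symmetric positive integer weights on the pairs of an $n$-element set. Define
\[
h(U)=\sum_{i\in U,\ j\notin U}h_{ij},\qquad
\Phi(h)=\sum_\pi\prod_{k=1}^{n-1}\frac1{h(\{\pi_1,\dots,\pi_k\})},
\]
where $\pi$ runs over all orderings. Call $h$ \emph{balanced} if $n^6\le h_{ij}\le n^6+n^4$ for all $i\ne j$.

\begin{lemma}\label{lem:hard}
Computing $\Phi(h)$ exactly for balanced $h$ is \#P-hard.
\end{lemma}

\begin{proof}
Counting the cuts of each size in a graph $\Gamma$ is \#P-hard \cite{JS}. By adding an isolated vertex if necessary, assume that $\Gamma$ has an odd number $n'=n-1$ of vertices. Let $c(U)$ be the number of its edges leaving $U$. Add an element $z$, and put $h_{iz}=y$ and $h_{ij}=x+\mathbf 1\{ij\in E(\Gamma)\}$. For $U\subseteq V(\Gamma)$ of size $k\ge1$,
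\[
h(U)=k\big((n'-k)x+y\big)+c(U).
\]
Suppose that $z$ has position $j+1$ in an ordering. Since complementary sets have the same cut, the denominators come from the initial segments of sizes $1,\dots,j$ and the final segments of sizes $1,\dots,n'-j$. None of these contains $z$. Multiplication by
\[
\prod_{k=1}^{n'}\ \prod_{c=0}^{k(n'-k)}\big[k((n'-k)x+y)+c\big]^2
\]
therefore turns $\Phi$ into a polynomial in $x,y$ of degree at most $n^3$. The weights are balanced for $x,y\in\{n^6,\dots,n^6+n^3\}$. Interpolation on this grid recovers the rational function $\Phi(x,y)$ in polynomial time.

Fix $k>n'/2$ and put $p=n'-k$. Substitute $y=u-px$ with $u>0$, and let $x\to\infty$. A set of size $k$ has $h(U)=ku+c(U)$, while a set of size $i\ne k$ has $h(U)/x\to i(k-i)$. An ordering involves at most one set of size $k$, and does so exactly when $j\ge k$ or $n'-j\ge k$. These cases are exchanged by reversal. Hence
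\begin{equation}\label{eq:limit}
\lim_{x\to\infty}x^{n'-1}\Phi(x,u-px)=2\,k!\,p!\,A\sum_{|U|=k}\frac1{ku+c(U)},
\end{equation}
where
\begin{align*}
A&=\sum_{j=k}^{n'}\ \prod_{\substack{1\le i\le j\\ i\ne k}}\frac1{i(k-i)}\prod_{i=1}^{n'-j}\frac1{i(k-i)}
=\frac{k}{((k-1)!)^2}\sum_{l=0}^p\frac{(-1)^l}{l!\,(p-l)!}\,\frac{(k-p+l-1)!}{(k+l)!}\\
&=\frac{k}{((k-1)!\,p!)^2}\int_0^1t^{k-p-1}(1-t)^{2p}\,dt>0.
\end{align*}
The last equality uses the beta integral and the binomial theorem. The limit \eqref{eq:limit} is computed by comparing leading coefficients in $x$. Its residue at $u=-c/k$ determines the number of $k$-sets with cut size $c$. Every cut has exactly one side of size greater than $n'/2$, so we obtain all the required counts.
\end{proof}

The number $\Phi$ describes the extinction of a network whose activations are much faster than its recoveries.

\begin{lemma}\label{lem:base}
Let $h$ be balanced. Let $\Wcal$ have $n$ nodes, recovery rates $\gamma$ and activation rates $\theta\gamma h_{ij}$, where $\theta\ge n^{10n}$. For any root, both $g$ and $T$ are of the form
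\[
\frac{\theta^{n-1}}{\gamma\,\Phi(h)}\big(1+O(n^{10n}/\theta)\big).
\]
\end{lemma}

\begin{proof}
Rescale time so that $\gamma=1$. In a state that is neither full nor empty, the mean holding time is at most $1/\theta$, and the next jump is a recovery with probability at most $n/\theta$. From such a state the process becomes full or empty in mean time $O(n/\theta)$. It becomes full first with probability at least $1-n^2/\theta$.

The process leaves the full state at rate $n$. Let $\varphi$ be the rate of those departures that reach the empty state before returning. Departures consisting only of recoveries contribute
\[
\sum_\pi\prod_{k=1}^{n-1}\frac1{\theta h(\{\pi_1,\dots,\pi_k\})+n-k}
=\theta^{1-n}\Phi(h)\big(1+O(n^2/\theta)\big).
\]
A departure with $j\ge1$ activations needs $n-1+j$ recoveries after the first one. Counting patterns of upward and downward jumps, these departures contribute at most
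\[
n\sum_{j\ge1}2^{n-1+2j}(n/\theta)^{n-1+j}=O\big((2n)^{n+1}\theta^{-n}\big).
\]
As $\Phi(h)\ge n^{-8n}$, this is $O(n^{10n}/\theta)$ times the main contribution. From the full state, the mean total time spent there is $1/\varphi$, and the mean time spent in other nonempty states is $O(n^2/\theta)/\varphi$. Thus
$(1-n^2/\theta)/\varphi\le g\le T\le(1+O(n^2/\theta))/\varphi$.
\end{proof}

\subsection{Amplification of small differences}

The next lemma is the central step. Three slow nodes can sustain each other only by activating the old network, which they do many times over.

\begin{lemma}\label{lem:amp}
Let $\Wcal$ satisfy $T\le2g$. Form $\Wcal'$ by adding three leaves, each with recovery rate $r$ and joined to $o$ at rate $a$. Take one leaf as the new root. Suppose that
\[
ag\le\eta,\qquad r\le\eta a^2g,
\]
where $\eta$ is at most a sufficiently small absolute constant. Then both $g(\Wcal')$ and $T(\Wcal')$ are of the form
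\[
\frac{2a^4}{3r^3}\,g^2\,\big(1+O(\eta)\big),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Put $\omega=a^2g$ and $\delta=r/\omega\le\eta$. A \emph{burst} begins when a leaf activates $o$ while $\Wcal$ is empty, and ends when $\Wcal$ is next empty. Call the arrows on the new edges and the recovery marks of the leaves \emph{outer events}. Their total rate is $\Lambda=6a+3r\le9a$.

Between outer events, $\Wcal$ evolves on its own. From any state, the mean time until the next outer event or the end of the burst is at most $T$. The outer event comes first with probability at most $\Lambda T\le18ag$. By the strong Markov property, the remainder of a burst has mean length $O(g)$ from any state. It contains at least $j$ outer events with probability at most $(18ag)^j$. For $j\le3$, it contains at least $j$ leaf recoveries with probability $O((rg)^j)$.

The probability that the first outer event of a burst is an arrow from the active node $o$ to a specified leaf is
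\[
a\int_0^\infty e^{-\Lambda t}f(t)\,dt=ag\,(1+O(\eta)),
\]
because $\int_0^\infty tf(t)\,dt\le T^2\le4g^2$ by \eqref{eq:basic}.

Now delete the bursts from the time axis. By symmetry, the number $k$ of active leaves becomes a Markov chain on $\{0,1,2,3\}$. Bursts begin at rate $ka$, so its rates are
\[
\begin{array}{ll}
k\to k+1:\quad 2\omega(1+O(\eta))\quad(k=1,2),\qquad & 1\to3:\quad O(\eta\omega),\\[3pt]
k\to k-1:\quad kr(1+O(\eta)), & k\to k-j:\quad O(a(rg)^j)=O(\eta r\delta^{j-1})\quad(j=2,3).
\end{array}
\]
Let $p_k$ be the probability of reaching $0$ before $3$ from $k$. Conditioning on the first jump gives
\[
p_1=(\delta/2+p_2)(1+O(\eta)),\qquad p_2=\delta p_1(1+O(\eta))+O(\eta\delta^2).
\]
Hence $p_1=\frac12\delta(1+O(\eta))$ and $p_2=\frac12\delta^2(1+O(\eta))$. Departures from $3$ that reach $0$ before returning therefore have rate
\[
\varphi=\tfrac32r\delta^2(1+O(\eta))=\frac{3r^3}{2a^4g^2}(1+O(\eta)).
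\]
Starting from $3$, the mean total time spent in $3$ is $1/\varphi$. It follows that $g(\Wcal')\ge(1-p_1)/\varphi$.

For the upper bound, the chain leaves $3$ at rate $O(r)$ and then reaches $\{0,3\}$ in mean time $O(1/\omega)$. Bursts begin at rate at most $3a$ and have mean length $O(g)$. Including both kinds of time multiplies $1/\varphi$ by $1+O(\eta)$. Starting with all of $\Wcal'$ active adds a mean time of at most $O(g)=O(\eta/\varphi)$, until $\Wcal$ is first empty. So $T(\Wcal')\le(1+O(\eta))/\varphi$. Since $g(\Wcal')\le T(\Wcal')$, the lemma follows.
\end{proof}

If the same attachment is made to two networks, the ratio of their occupation times is squared up to a factor $1+O(\eta)$. The prefactor $2a^4/(3r^3)$ cancels. This matters below, where we will know the rates only roughly.

\subsection{Estimation of effective rates on unweighted networks}

From now on $n$ is sufficiently large, and constants may depend on $\lambda$ and $\epsilon$. Set
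\begin{gather*}
d=n^8,\qquad m=d^2,\qquad N=m^{10},\qquad M=N^{\lceil4/\epsilon\rceil},\qquad s=N^4,\qquad \Delta=e^{m^5}=e^{\sqrt N},\\
\gbar_k=\frac1{\lambda^kk!},\qquad \nu=e^{m^4}\gbar_N,\qquad t_{\max}=e^{m^4}/\gbar_N.
\end{gather*}
We write $x\approx y$ if $|\log(x/y)|=O(d\log N)$. Note that $d\log N=o(m)$.

Let $w_\ell$ be the probability that the process on a segment of $\ell$ vertices, started at one end, ever reaches the other. By Proposition \ref{prop:segment}, there is a constant $\kappa>0$ such that $w_\ell\approx e^{-\kappa\ell}$ for $\ell\le N^2$. Call a length $\ell$ \emph{admissible} if $\ell\le N^2$ and $w_\ell\le\nu$. Admissible lengths exceed $2N$, since $\log(1/\nu)\sim N\log N$.

A \emph{layout} $\Lcal$ is a simple graph built from at most $MN$ disjoint cliques with sizes in $[N,2N]$, together with disjoint paths. Each clique has exactly $d$ paths attached to it, by single edges at distinct clique vertices. A path is either a \emph{stub}, with $N$ vertices and one free end, or a \emph{link}, with an admissible number of vertices and its ends attached to two different cliques. Several links may join the same two cliques. Adding a link always means replacing one stub at each of its cliques.

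The \emph{cell} of a clique $C$ consists of $C$ and the nearest $N$ vertices of each of its paths. Different cells are disjoint. The \emph{dumbbell} of a link $e$ between $C$ and $C'$ consists of $e$ and those two cells. Define
\begin{align*}
\gamma_C&=\Delta^{-1}\pr(\text{the process in the cell, started from $C$, misses $C$ at time $\Delta$}),\\
\alpha_e&=\Delta^{-1}\pr(\text{the process in the dumbbell, started from $C$, meets $C'$ at time $\Delta$}).
\end{align*}
By self-duality, $\alpha_e$ is symmetric in $C$ and $C'$. By isomorphism, $\gamma_C$ depends only on $|C|$, and $\alpha_e$ depends only on $|C|$, $|C'|$ and the length of $e$. The \emph{effective network} $\Wcal(\Lcal)$ has the cliques as its nodes and recovery rates $\gamma_C$. The activation rate between two nodes is the sum of $\alpha_e$ over the links joining them.

\begin{lemma}\label{lem:rates}
We have $\gamma_C\approx\gbar_{|C|}$, and $\alpha_e\approx e^{-\kappa\ell}$ for a link of length $\ell$. All these rates are at most $\nu N^{O(1)}$.
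\end{lemma}

\begin{proof}
Propositions \ref{prop:segment} and \ref{prop:clique}(a) give $\alpha_e\le2w_\ell$ and $\gamma_C\le\lambda|C|^2\gbar_{|C|}$.

For the lower bound on $\gamma_C$, let $u$ be a sufficiently large constant multiple of $\log N$. Consider three independent events in the cell: the process inside $C$, started full, dies by time $1$; no arrow enters $C$ during $[0,u]$; and no infection path stays in the attached paths throughout $[1,u]$. By Proposition \ref{prop:clique}(a) and \eqref{eq:decay}, their probabilities are at least $\gbar_{|C|}N^{-O(1)}$, $e^{-\lambda du}$ and $1/2$. Together they empty the cell from any initial state. Repeating the attempt $\lfloor\Delta/u\rfloor$ times, and using $\Delta\gbar_{|C|}=o(1)$, gives $\gamma_C\ge\gbar_{|C|}N^{-O(d)}$.

For $\alpha_e$, take disjoint periods of length $N^3+4$ in $[0,\Delta]$. Suppose that $C$ has an active vertex at the start of a period. With conditional probability at least a constant times $w_\ell$, the following happen in succession within that period: $C$ becomes full, the first vertex of $e$ is activated, activity reaches the last vertex of $e$, a vertex of $C'$ is activated, and $C'$ becomes full. We allow time $N^3$ for the middle step and time $1$ for each other step. The middle step has probability at least $w_\ell/2$ by \eqref{eq:decay}, and the first and last are covered by Proposition \ref{prop:clique}(b).

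At the start of each period, with probability $1-o(1)$, the clique $C$ has an active vertex and $C'$ has never been reached. This follows from the estimates used for the upper bounds. Summing over the period in which $C'$ first becomes full, this happens by time $\Delta$ with probability at least a constant times $\Delta w_\ell/N^3$. The clique $C'$ then stays nonempty until $\Delta$ with probability $1-o(1)$.
\end{proof}

Call a clique \emph{crowded} when more than half of its vertices are active.

\begin{lemma}\label{lem:emulate}
Let $\xi$ be the process on a layout $\Lcal$, and $X$ the process on $\Wcal(\Lcal)$. Suppose either that both start full, or that $X_0=\{C\}$ and $\xi_0\subseteq C$ contains more than half of $C$. For each $t\in[s,t_{\max}]$ there is a coupling under which the following holds with probability at least $1-e^{-m}$: every clique in $X_t$ is crowded in $\xi_t$, and $\xi_t=\emptyset$ if $X_t=\emptyset$.
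\end{lemma}

\begin{proof}
Using one graphical construction, extended to negative times, define sets of cliques $Y_j$ as follows. Put $Y_0=X_0$. Let $\zeta^j$ be the process started at time $j\Delta$ from the union of the cliques in $Y_j$, and let $Y_{j+1}$ consist of the cliques that meet $\zeta^j_{(j+1)\Delta}$. Then $(Y_j)$ is a Markov chain. We compare it first with $X$ and then with $\xi$.

\emph{One transition.} Consider the interval $[0,\Delta]$, with any initial set $Y_0$. Call the cliques and the attached paths \emph{units}. A clique has a \emph{major event} if it contains no infection path spanning the interval. A link has a major event if it is \emph{crossed}, meaning that an infection path inside it goes from one end to the other. A link or stub has a \emph{minor event} if an infection path inside it goes from an attached end to the $N$th vertex from that end.

Major events have probability at most $\Delta\nu N^{O(1)}$, and minor events at most $2(1+\Delta)w_N$. Events of different units are independent. Let $B$ be the event that one unit has a major event and another has a major or minor event. Then
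\[
\pr(B)\le N^{O(1)}\Delta^2\nu(\nu+w_N)\le\nu e^{-\kappa N/2}.
\]
Outside $B$ there are three cases.
\begin{itemize}
\item There is no major event. Then $Y_1=Y_0$.
\item A clique $C$ has a major event. Then activity never leaves the cells, so each cell evolves in isolation. The only possible change is the removal of $C$. If $C\in Y_0$, this occurs exactly on the event defining $\gamma_C$.
\item A link $e$ has a major event. Then every clique of $Y_0$ survives, and the dumbbell of $e$ evolves in isolation. A change is possible only if exactly one of its cliques belongs to $Y_0$. The other is then added exactly on the event defining $\alpha_e$.
\end{itemize}
The events defining $\gamma_C$ and $\alpha_e$ imply the corresponding major events. Let $A$ be the generator of $X$. The transition law of $Y$ is thus within total variation distance $N^{O(1)}\pr(B)$ of $I+\Delta A$. By Lemma \ref{lem:rates}, the latter is within $(\Delta\nu N^{O(1)})^2$ of $e^{\Delta A}$. The sum of these errors is at most $\nu$. Hence the laws of $Y_J$ and $X_{J\Delta}$ are within distance $J\nu$.

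\emph{Restarting.} The \emph{region} $R_C$ consists of $C$ and all of its attached paths. For a time interval $I$, let $Z_C(I)$ be the set reached at the end of $I$, by infection paths inside $R_C$, from all of $R_C$ at its beginning. Say that $R_C$ \emph{coalesces} on $I$ if the set reached in this way from each single vertex is empty or equals $Z_C(I)$.

Call a time $u$ \emph{quiet} if no link is crossed during $[u-s,u+s]$, every clique contains an infection path spanning this interval, and every region coalesces on both $[u-s,u]$ and $[u,u+s]$. By Propositions \ref{prop:segment}--\ref{prop:coalesce}, a given time fails to be quiet with probability at most $\nu N^{O(1)}$.

Let $u$ be quiet, let $\zeta$ be a process started no later than $u-s$, and let $Y$ be the set of cliques meeting $\zeta_u$. During $[u-s,u+s]$, an infection path visits at most one clique and so stays in one region. Thus $\zeta$ is the union over $C$ of the processes inside $R_C$ started from $\zeta_{u-s}\cap R_C$. At time $u$, each of these is empty or equals $Z_C([u-s,u])$. The latter set contains the position of the spanning path of $C$. It therefore occurs exactly when $C\in Y$, and in that case it survives until $u+s$. Consequently
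\begin{equation}\label{eq:restart}
\zeta_{u+s}=\bigcup_{C\in Y}Z_C([u,u+s]).
\end{equation}
The process restarted at $u$ from the cliques of $Y$ reaches the same set.

Take $J=\lfloor(t-s)/\Delta\rfloor$ and suppose that $0,\Delta,\dots,J\Delta$ are quiet. For the crowded initial state, suppose also that it survives inside its clique until time $s$. Then $\xi$ and $\zeta^0$ agree from time $s$ on. By \eqref{eq:restart}, $\zeta^{j-1}$ and $\zeta^j$ agree from time $j\Delta+s$ on. So $\xi_t=\zeta^J_t$. This set is empty if $Y_J$ is empty. By Proposition \ref{prop:clique}(c), the initial survival assumption holds and every clique of $Y_J$ is crowded in $\zeta^J_t$, except with probability $N^{O(1)}\Delta e^{-N}$. Also, $X_t=X_{J\Delta}$ except with probability $N^{O(1)}\Delta\nu$. The total error is at most
\[
N^{O(1)}\big((J+1)\nu+\Delta e^{-N}+\Delta\nu\big)\le N^{O(1)}e^{2m^4-m^5}\le e^{-m}.\qedhere
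\]
\end{proof}

\subsection{From extinction time to influence}

For a layout with a root clique, let $g(\Lcal)$ and $T(\Lcal)$ denote the quantities $g$ and $T$ of its \emph{effective network}. Call $\Lcal$ \emph{testable} if it is connected, has at most $4m$ cliques, has at least two stubs at its root, and satisfies
\begin{equation}\label{eq:testable}
g(\Lcal)\ge(1-e^{-m})T(\Lcal),\qquad T(\Lcal)\le e^{m^4/2}/\gbar_N.
\end{equation}
Lemma \ref{lem:rates} also gives $T(\Lcal)\ge1/\gamma_o\ge e^{-m}/\gbar_N$. For admissible $\ell$, form the graph $G(\Lcal,\ell)$ by placing $M$ copies of $\Lcal$ in a row and joining consecutive roots by links of length $\ell$. Let $v$ be a vertex of the first root.

\begin{lemma}\label{lem:test}
Let $\Lcal$ be testable, put $T=T(\Lcal)$, and let $a$ be the effective rate of the new links. The instance $(G(\Lcal,\ell),v)$ is short-lived if $aT\le M^{-3}$, and long-lived if $aT\ge M^5$.
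\end{lemma}

\begin{proof}
The number of vertices satisfies $M\le K\le MN^3$. Hence $K^\epsilon\ge N^4$ and $K^{1-\epsilon}\le M/N$.

Suppose that $aT\le M^{-3}$, and put $t=4MT$. Then $s\le t\le t_{\max}\le e^{N^2}$. In the effective network, an arrow occurs on a new edge by time $t$ with probability at most $2Mat\le8/M$. With the new edges removed, some copy survives until $t$ with probability at most $MT/t=1/4$. By Lemma \ref{lem:emulate}, the process on $G(\Lcal,\ell)$, started full, is extinct at $t$ with probability at least $1/2$. By \eqref{eq:basic}, it survives until $jt$ with probability at most $2^{-j}$. Its mean extinction time is thus at most $2t$, and its influence from time $2Kt$ on is at most $K2^{-2K}$. Since $2Kt\le\exp(K^\epsilon)$, the instance is short-lived.

Suppose now that $aT\ge M^5$. Put $L=T/M^4\ge s$ and take $t\in[L,2L]$. In one effective copy, write $1-f(u)=\pr(\tau\le u)+(\pr(\tau>u)-f(u))$. By \eqref{eq:basic} and \eqref{eq:testable},
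\[
\delta:=\frac1t\int_0^t(1-f(u))\,du\le\frac tT+\frac{T-g}t\le3M^{-4}.
\]
Consider two adjacent effective copies, with the first root active at time $0$. Averaging $f(t)\ge f(u)f(t-u)$ over $u$ shows that the first root is active at $t$ with probability at least $1-2\delta$. An arrow from the first root to the second occurs in $[0,t]$ except with probability $e^{-at}\le e^{-M}$. A uniformly chosen such arrow has a uniform time $u$, independent of the marks and arrows inside the copies. Given $u$, the second root is active at $t$ with probability at least $f(u)f(t-u)$. Both roots are therefore active at $t$ except with probability $4\delta+e^{-M}$.

In $G(\Lcal,\ell)$, two adjacent copies and their link form a layout once the other new links are cut to stubs. Apply Lemma \ref{lem:emulate} to this subgraph. If one of its roots is crowded, then both are crowded after time $t$, except with probability $M^{-3}$. Call the exceptional event, for the process restricted to this subgraph, a \emph{failure}. The subgraphs of the pairs $(1,2),(3,4),\dots$ are disjoint, as are those of $(2,3),(4,5),\dots$. Given the initial state, failures are independent within each of these two families.

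Fix $t^*$ with $\exp(K^\epsilon)\le t^*\le e^{M/4}$. Divide $[1,t^*]$ into $J$ rounds with lengths in $[L,2L]$, so that $M\le J\le t^*$. Let $H_j$ be the number of uncrowded roots after $j$ rounds. Let $F_j$ count the failures in the next round, among pairs that have a crowded root. If $H_j<M$, then
\[
H_{j+1}\le(H_j-1)^++2F_j,
\]
because these pairs cover all crowded roots, and at least one uncrowded root if there is any. By Cauchy--Schwarz, the conditional mean of $e^{2F_j}$ is at most $(1+e^4M^{-3})^{M/2}\le2$.

By Proposition \ref{prop:clique}, the first root is crowded at time $1$ with probability at least $1/2-o(1)$. The first $M$ rounds have no failure with conditional probability at least $1-1/M$, and then $H_M=0$. Conditional on $H_M=0$, put
\[
z_j=\ex\big[e^{H_j}\mathbf1\{H_i<M\text{ for }M\le i<j\}\big],\qquad j\ge M.
\]
Then $z_M=1$ and $z_{j+1}\le2(1+z_j/e)$, so $z_j\le8$. The conditional probability that $H_j\ge M/2$ for some $j\in[M,J]$ is at most $8Je^{-M/2}=o(1)$.

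With probability at least $1/3$, therefore, at least $M/2$ roots are crowded at time $t^*$. This gives $\mu(t^*;\{v\})\ge MN/12\ge K^{1-\epsilon}$. Taking $t^*=e^{M/4}$ shows that the mean extinction time is at least $e^{M/4}/3\ge\exp(K^{1-\epsilon})$. The instance is long-lived.
\end{proof}

\subsection{Hardness of influence prediction}

Suppose that we have an oracle that distinguishes short-lived from long-lived instances. We use it both to measure lifetimes and to estimate the constant $\kappa$.

\begin{lemma}\label{lem:measure}
With the oracle, the following can be done in time polynomial in $n$.
\begin{enumerate}
\item[(a)] Given a testable layout $\Lcal$, find $\hat g\approx g(\Lcal)$.
\item[(b)] Given $x$ with $|\log(x/\gbar_N)|\le m^4/2$, find an admissible length whose links have rate $\approx x$. If also $x\le\gbar_N$, find a clique size in $[N,2N]$ with recovery rate $\approx x$.
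\end{enumerate}
\end{lemma}

\begin{proof}
Query $G(\Lcal,\ell)$ for $\ell=N^2,N^2-1,\dots$, and let $\ell(\Lcal)$ be the first length for which the answer is ``long-lived.'' By Lemmas \ref{lem:rates} and \ref{lem:test}, there is a constant $c$ with the following property. For admissible $\ell$, the answer is ``short-lived'' if $\kappa\ell\ge\log T(\Lcal)+cd\log N$, and ``long-lived'' if $\kappa\ell\le\log T(\Lcal)-cd\log N$. The scan starts in the first range. Since $T(\Lcal)\ge e^{-m}/\gbar_N$, all lengths down to and including the first one in the second range are admissible. Hence
\[
e^{\kappa\ell(\Lcal)}\approx T(\Lcal)\approx g(\Lcal),
\]
whatever the oracle answers between the two ranges.

Apply this first to a single clique of size $N$ with its stubs. This layout is testable, with $g=T\approx1/\gbar_N$. Call the resulting length $\ell_0$ and put $\hat\kappa=\lfloor\log(1/\gbar_N)\rfloor/\ell_0$. Then $e^{\hat\kappa\ell}\approx e^{\kappa\ell}$ for all $\ell\le2\ell_0$. For (a), take $\hat g=e^{\hat\kappa\ell(\Lcal)}$. For (b), take the length $\lceil\log(1/x)/\hat\kappa\rceil$ and the least $k\ge N$ with $\gbar_k\le x$. Both lengths used here are at most $2\ell_0$, the second is admissible by Proposition \ref{prop:segment}, and $k\le2N$. Since $\gbar_{k-1}/\gbar_k=\lambda k\approx1$, Lemma \ref{lem:rates} gives the claims. It suffices throughout to compute logarithms to a constant additive error.
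\end{proof}

Let $h^*$ be the constant weight $n^6$. Then $\Phi(h^*)=n!\,n^{-6(n-1)}((n-1)!)^{-2}$, and for balanced $h$,
\[
\Theta:=\log_2\frac{\Phi(h^*)}{\Phi(h)}\in[0,1].
\]
Algorithm \ref{alg:compare} compares $\Theta$ with a given dyadic number.

\begin{algorithm}[ht]
\caption{Comparison of $\Theta$ with $y=\sum_{i=1}^m b_i2^{2-i}$}
\label{alg:compare}
\begin{algorithmic}[1]
\STATE \textbf{input} balanced weights $h$ and bits $b_1,\dots,b_m\in\{0,1\}$.
\STATE Choose one link length with rate $\approx e^{m^2}\gbar_N$. Build $\Lcal_0$ from $n$ cliques of size $N$, with $h_{ij}$ such links between cliques $i$ and $j$. Build $\Lcal_0^*$ likewise from $h^*$. Root both at clique $1$.
\FOR{$i=1,\dots,m$}
\STATE Find $\hat g\approx g(\Lcal_{i-1})$ and $\hat g^*\approx g(\Lcal_{i-1}^*)$.
\STATE If $|\log(\hat g/\hat g^*)|>m$, \textbf{return} the sign of $\log(\hat g/\hat g^*)$.
\STATE Choose one link length with rate $\approx e^{-m^2}/\hat g$ and one clique size with recovery rate $\approx e^{-3m^2}/\hat g$.
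\STATE Add three cliques of this size to each layout. Join each new clique to the root by one such link in $\Lcal_{i-1}$, and by $2^{b_i}$ such links in $\Lcal^*_{i-1}$. Move each root to a new clique, obtaining $\Lcal_i$ and $\Lcal_i^*$.
\ENDFOR
\RETURN the sign $+$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every fixed rational $\lambda\in(0,\lambda_c)$ and every fixed $\epsilon\in(0,1/2)$, distinguishing short-lived from long-lived instances is \#P-hard under deterministic polynomial-time Turing reductions. This holds for connected simple undirected graphs of maximum degree at most $K^\epsilon$.
\end{theorem}

\begin{proof}
Put $\eta=e^{-m^2/2}$. We first show by induction that every layout built by Algorithm \ref{alg:compare} satisfies
\begin{equation}\label{eq:invariant}
g=(1-O(\eta))T,\qquad 0\le\log(\gbar_Ng)\le(n+6i)m^2
\end{equation}
at stage $i$. For $i=0$ this follows from Lemma \ref{lem:base} with $\theta\approx e^{m^2}$. A layout at stage $i$ has $n+3i\le4m$ cliques, and each clique has at most $2n^7+6\le d-2$ links. Thus \eqref{eq:invariant} makes it testable. It also puts the rates requested in the next stage within the range of Lemma \ref{lem:measure}(b).

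Suppose that the algorithm does not return in stage $i$. Then both current occupation times are $\hat ge^{O(m)}$. In both effective networks, the attachment has $ag=e^{-m^2+O(m)}$ and $r/(a^2g)=e^{-m^2+O(m)}$. Lemma \ref{lem:amp} applies with our value of $\eta$. It multiplies each occupation time by $e^{5m^2+O(m)}$ and proves \eqref{eq:invariant} at stage $i$. The implied constants do not depend on $i$.

Let $D_i=\log_2(g(\Lcal_i)/g(\Lcal_i^*))$. Corresponding cliques and links of the two layouts have the same sizes and lengths, so their effective rates are \emph{exactly} equal. Lemmas \ref{lem:base} and \ref{lem:amp} therefore give
\[
D_0=\Theta+O(\eta),\qquad D_i=2D_{i-1}-4b_i+O(\eta).
\]
It follows that $2^{-i}D_i=\Theta-\sum_{j\le i}b_j2^{2-j}+O(\eta)$, and hence
\begin{equation}\label{eq:digits}
|D_i-2^i(\Theta-y)|\le4+O(2^m\eta)\le5.
\end{equation}
If the algorithm returns in stage $i$, then $|D_{i-1}|\ge m/2$ and the returned sign is that of $D_{i-1}$. By \eqref{eq:digits}, it is the sign of $\Theta-y$. If the loop finishes, then $|D_{m-1}|\le2m$, and so $|\Theta-y|\le2^{-m/2}$. The comparison is thus correct whenever $|\Theta-y|>2^{-m/2}$.

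Bisection on $[0,4]$, with $m$ comparisons, now finds $\Theta$ within $O(2^{-m/2})$. This gives $\Phi(h)\le n!$ within $O(n!\,2^{-m/2})$. Each cut $h(U)$ in the definition of $\Phi$ is an integer at most $n^8$, so $\Phi(h)$ is an integer multiple of $((n^8)!)^{-n}=2^{-O(n^9\log n)}$. Since $m=n^{16}$, rounding recovers $\Phi(h)$ exactly. Bounded values of $n$ are handled by direct summation.

The reduction makes polynomially many queries. Each queried graph has at most $MN^3=n^{O(1)}$ vertices and maximum degree at most $2N\le K^\epsilon$. Lemma \ref{lem:hard} completes the proof.
\end{proof}

\section{Consequences for prediction methods}

The gap in Theorem \ref{thm:main} tolerates large errors both in the predicted influence and in the time to which it refers.

\begin{corollary}\label{cor:approx}
For $\lambda$ and $\epsilon$ as in Theorem \ref{thm:main}, the following tasks are \#P-hard under the same reductions.
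\begin{enumerate}
\item[(a)] Given $G$, approximate $T(G)$ within a factor $\exp(K^{1-\epsilon})$.
\item[(b)] Given $G$, $v$ and a positive integer $t$ in binary, output $\hat\mu$ such that $|\hat\mu-\mu(t';\{v\})|\le K^{1-\epsilon}$ for some $t'$ with $|\log(t'/t)|\le K^{1-\epsilon}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with a positive rational $\epsilon'<\epsilon$. For large $K$, an answer to (a) separates the two cases. For (b), take $t=2^{\lfloor K^{1-\epsilon'}\rfloor}$. Every allowed $t'$ lies between $\exp(K^{\epsilon'})$ and $\exp(K^{1-\epsilon'})$, so it suffices to compare $\hat\mu$ with $K^{1-\epsilon'}/2$.
\end{proof}

\begin{corollary}\label{cor:methods}
Let $\lambda$ and $\epsilon$ be as above, and suppose that the polynomial hierarchy does not collapse.
\begin{enumerate}
\item[(a)] No randomized polynomial-time algorithm, even with an NP oracle, solves either task of Corollary \ref{cor:approx} with success probability $2/3$. Nor can such an algorithm produce constant nonnegative rational rates $q_k,r_k$ whose Fokker--Planck equation solves task (b) on all instances.
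\item[(b)] No property in NP holds for every long-lived instance and for no short-lived instance, or conversely.
\end{enumerate}
\end{corollary}

\begin{proof}
Toda's theorem \cite{Toda} states that $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$. An algorithm for either task would give, after majority voting on each query, $\mathrm{PH}\subseteq\mathrm{BPP}^{\mathrm{NP}}\subseteq\Sigma_3^p$. A property as in (b) would be a valid oracle for Theorem \ref{thm:main}, giving $\mathrm{PH}\subseteq\mathrm P^{\mathrm{NP}}$.

It remains to note that a constant-rate equation can be solved in polynomial time when $t$ is given in binary. Let $A=Q+R$, and use the maximum absolute row sum norm. For $2^j\ge t\|A\|$, the matrix $P=I+2^{-j}tA$ is stochastic and $\|P^{2^j}-e^{tA}\|\le2^{-j}(t\|A\|)^2$. A polynomial value of $j$ suffices. Each of the $j$ squarings increases a small error by at most a constant factor, so polynomially many bits suffice too.
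\end{proof}

Part (b) covers criteria that can be verified from a short certificate, such as a subgraph, a cut or an ordering of the nodes. None of them can separate the two behaviors on all networks.

\section{Concluding remarks}

We have shown that long-time influence prediction with recovery is at least as hard as exact counting, for every fixed rational activation rate in $(0,\lambda_c)$. Neither heterogeneous rates nor directed edges are needed. The difficulty comes from nested time scales, each of which doubles the logarithmic sensitivity of the lifetime to the scales below it.

The result is a worst-case statement at superpolynomial times. It does not conflict with the accuracy reported in \cite{CYZZ} for propagation without recovery. Our graphs have unbounded degree and are tuned to the exact value of $\lambda$, which leaves several questions. Does hardness persist for graphs of bounded degree, or at $\lambda=\lambda_c$? What is the complexity if the predictor may change $\lambda$ by a small constant factor? Can the problem be solved in polynomial time with a \#P oracle, or is it harder still?

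\section*{Appendix}

For $\lambda<\lambda_c$ there are constants $c_0,C_0>0$ such that the process on $\mathbb Z$ satisfies \cite{BG,Liggett99}
\begin{equation}\label{eq:decay}
\pr(\xi_t^{\{0\}}\ne\emptyset)\le C_0e^{-c_0t}.
\end{equation}
By monotonicity, the same bound holds from any single vertex of a segment.

\begin{proposition}\label{prop:segment}
There are $\kappa,C_1\in(0,\infty)$ such that $e^{-\kappa\ell}/(C_1\ell)\le w_\ell\le e^{-\kappa(\ell-1)}$ for all $\ell\geq1$. The probability that an infection path inside $\{1,\dots,\ell\}$ goes from $1$ to $\ell$ during a given interval of length $t$ is at most $(1+t)w_\ell$.
\end{proposition}

\begin{proof}
The strong Markov property gives $w_{\ell+\ell'+1}\ge w_{\ell+1}w_{\ell'+1}$. By Fekete's lemma, $\kappa=-\lim\ell^{-1}\log w_\ell$ exists, is finite, and satisfies the upper bound. The rightmost active vertex advances at rate at most $\lambda$. Reaching $\ell$ by time $\ell/(2\lambda)$ is therefore exponentially unlikely in $\ell$, and so is survival until that time by \eqref{eq:decay}. Thus $\kappa>0$.

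A passage from $1$ to $2\ell$ by time $u$ requires a passage through the left half. It also requires an arrow from $\ell$ to $\ell+1$ by time $u$ from which the right half is crossed. These events are independent, so $w_{2\ell}\le\lambda uw_\ell^2+C_0e^{-c_0u}$. Since $w_{2\ell}\ge w_2^{2\ell}$, taking $u$ to be a large multiple of $\ell$ gives $w_{2\ell}\le\frac12C_1\ell w_\ell^2$ for some $C_1$. The numbers $v_\ell=C_1\ell w_\ell$ then satisfy $v_{2\ell}\le v_\ell^2$. Hence $v_\ell\ge\lim_j(v_{2^j\ell})^{2^{-j}}=e^{-\kappa\ell}$.

For the last claim, extend the path backward at vertex $1$ until it starts at the beginning of the interval or just after a recovery mark. There are $1+t$ such starting times on average, and each succeeds with conditional probability at most $w_\ell$.
\end{proof}

\begin{proposition}\label{prop:clique}
For large $N$, the process on a clique of size $k\in[N,2N]$ has the following properties.
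\begin{enumerate}
\item[(a)] Started full, it dies by time $t$ with probability at most $\lambda k^2\gbar_kt$, and by time $1$ with probability at least $\gbar_kN^{-O(1)}$.
\item[(b)] From any nonempty state, it becomes full by time $1$ with probability at least $1/2$.
\item[(c)] Started full, it stays crowded throughout $[0,t]$ except with probability $te^{-N}$. Started crowded, it stays nonempty throughout $[0,t]$ with the same bound.
\end{enumerate}
\end{proposition}

\begin{proof}
The number of active vertices is a birth-death chain with rates $q_j=\lambda j(k-j)$ and $r_j=j$.

(a) From state $1$, the mean total time spent in state $k$ is $q_1\cdots q_{k-1}/(r_1\cdots r_k)=1/(\lambda k^2\gbar_k)$. This is a lower bound on $T$, so \eqref{eq:basic} gives the first claim. From state $k$, the first $k$ jumps are all downward with probability $\prod_{i=1}^{k-1}(1+\lambda i)^{-1}\ge\gbar_kN^{-O(1)}$. Given this, their mean total duration is $\sum_{j=1}^k(q_j+r_j)^{-1}=O(\log N/N)$.

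(b) Suppress the jump from $1$ to $0$. The mean passage time from $j$ to $j+1$ is then
\[
\sum_{i=1}^j\frac1{q_i}\prod_{l=i+1}^j\frac1{\lambda(k-l)}\le\sum_{i=1}^j\frac1{q_i\,\lambda^{j-i}(j-i)!}.
\]
Summing over $j<k$ gives at most $e^{1/\lambda}\sum_{i=1}^{k-1}1/q_i=O(\log N/N)$. The suppressed jump has rate at most $1$, so the probability that it would occur before filling is also $O(\log N/N)$.

(c) For $1\le j\le3k/4$ we have $r_j/q_j\le4/(\lambda k)$. By the gambler's ruin bound, the chain descends by at least $k/5$ from such a state $j$, before reaching $j+1$, with probability at most $(4/(\lambda k))^{k/5}$. Each exceptional event requires such a descent after a downward jump into $j$, with $j=\lfloor3k/4\rfloor$ or $j=\lfloor k/2\rfloor$ respectively. The mean number of downward jumps by time $t$ is at most $kt$, and $k(4/(\lambda k))^{k/5}\le e^{-N}$.
\end{proof}

\begin{proposition}\label{prop:coalesce}
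For large $N$, a region $R$ of a layout coalesces on a given interval of length $s=N^4$, except with probability $e^{-N^2}\le\nu$.
\end{proposition}

\begin{proof}
All processes in this proof are restricted to $R$, and $|R|\le N^3$. By \eqref{eq:decay}, there is $u=O(\log N)$ such that, with probability at least $1/2$, no infection path stays in the attached paths for the whole of a given interval of length $u$. From any state, the process therefore dies or meets the clique within time $u$ with probability at least $1/2$. By Proposition \ref{prop:clique}(b), it dies or fills the clique within time $u+1$ with probability at least $1/4$. Repeating the attempt and using Proposition \ref{prop:clique}(c), we get, for every $S\subseteq R$,
\[
\pr(\xi_N^S\ne\emptyset\text{ and the clique is not crowded at time }N)\le N^{-4}.
\]
By self-duality, the same bound holds for the process run backward from a vertex $x$ at time $2N$ to time $N$.

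If $\xi_{2N}^S\ne\emptyset$ and $x\in\xi_{2N}^R$, then both the forward and the backward process are nonempty at time $N$. If each occupies more than half of the clique, they meet, and so $x\in\xi_{2N}^S$. Hence $\xi_{2N}^S$ is empty or equals $\xi_{2N}^R$, except with probability $(1+|R|)N^{-4}\le1/2$.

Apply this on consecutive intervals of length $2N$. After one success, the process is empty or agrees with the process started full at the beginning of that interval. In the latter case, by monotonicity, it agrees with $\xi^R$ from then on. A union bound over starting vertices bounds the failure probability by $N^3\,2^{-\lfloor N^3/2\rfloor}\le e^{-N^2}$.
\end{proof}

\end{document}
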